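# Block Thresholding for Planar Samples with Unknown Locations and Unknown Intensity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function on the two-dimensional torus is observed with Gaussian noise at the points of a Poisson process with $\mu$ expected points. The intensity is unknown, Lipschitz and bounded away from zero. The locations are not recorded, and only their periodic Delaunay graph is known. We show that placing each point at the average of its neighbors recovers all the locations to within $\mu^{-1/2}$ times a power of $\log\mu$, which is optimal up to the logarithm. Equispaced block thresholding can then be applied. It is adaptive and attains the minimax rate over Besov balls with $p\ge2$, for every smoothness below the order of the wavelet. For the error at the sample points, we show that in no other dimension does the graph suffice for every smoothness.

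*MSC2020:* Primary 62G08; secondary 60D05, 60K37.

*Key words and phrases.* Wavelets, nonparametric regression, adaptive, Besov class, Poisson process, Delaunay triangulation, Tutte embedding.

## 1. Introduction

Wavelet estimators are simplest when the data lie on a grid. There, thresholding the coefficients in blocks gives adaptive estimators that attain the minimax rate exactly over many function classes (Hall et al. (1999), Cai (1999)). Cai and Brown (1999) observed that a uniform random sample on an interval can be sorted and then treated as if it lay on a grid. Chicken (2001) combined this with block thresholding and obtained the exact rate for uniform and Poisson designs when the smoothness is at least $1/2$. These procedures never use the locations of the sample points. They use only which points are next to each other.

The assumption of uniformity is a serious one. Cai and Brown (1998) showed that equispaced methods can be suboptimal for other designs. The known remedies, such as those of Kovac and Silverman (2000) and Kerkyacharian and Picard (2004), use the locations or their distribution. On the line this cannot be avoided, because an increasing change of variable alters the design density without altering the order.

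This paper shows that the plane behaves differently. Equal spacing on the line is the arrangement in which each point is the average of its two neighbors. In the plane, call two points neighbors when their Voronoi cells share a side, and again place each point at the average of its neighbors. This is the barycentric embedding of Tutte (1963), applied to the Delaunay graph. One might expect it to spread the points evenly, as it does on the line. In fact, for any periodic Lipschitz intensity bounded away from zero, it returns every point to its true position with an error comparable, up to logarithms, to the distance between neighbors. The rule uses no knowledge of the intensity. As a consequence, block thresholding attains the minimax rate from the graph alone, and the intensity need not be smoother when the regression function is smoother. Data of this kind occur in sequencing-based microscopy, where adjacency is measured and images are reconstructed by Tutte's method (Hoffecker et al. (2019)).

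Earlier results on embeddings of such graphs are mostly qualitative. Ferrari et al. (2012) constructed a harmonic deformation of the Delaunay graph of a stationary Poisson process and showed that it is sublinear. Gwynne et al. (2020) proved convergence of a Tutte embedding for Voronoi tessellations of the Brownian disk. Ivrii and Marković (2019) proved convergence of circle packings of random Delaunay triangulations, also for conformal metrics. The idea that planar Voronoi models should be insensitive to the intensity goes back to Benjamini and Schramm (1998). Armstrong and Venkatraman (2023) obtained optimal rates for the graph joining points within a fixed distance, at constant intensity. We know of no earlier rate for a nonconstant intensity on the Delaunay graph.

Regression on neighborhood graphs was studied by Green et al. (2021), and adaptively by Shi et al. (2023). For Sobolev smoothness above one, the minimax results of Green et al. require degrees that grow as a power of the sample size, and a design density whose smoothness grows with that of the regression function. The graph used here has average degree six and no tuning parameter.

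The proof borrows the regularized corrector and the concentration method of Gloria and Otto (2011), and the homogenization commutator of Duerinckx et al. (2020). The main new difficulty is the lack of stationarity. A varying intensity could bend the embedding on a large scale, and this bias must be bounded by nearly the spacing of the points. We bound it by comparing the process with homogeneous ones separately at each dyadic scale.

Section 2 describes the estimator and states the main theorems. Section 3 compares the plane with other dimensions, and Section 4 gives the proofs.

## 2. Methodology

### 2.1 Wavelets

Let $\phi$ and $\psi$ be compactly supported father and mother wavelets, where $\psi$ has $r_0$ vanishing moments. We use the periodized tensor product basis of $L^2[0,1]^2$, starting from a fixed level $j_0$. At level $j$, a function $f$ has $4^j$ scaling coefficients $\xi_{jk}$ and a vector $\theta_j$ of $3\cdot4^j$ detail coefficients. The discrete wavelet transform is the orthogonal map taking $(\xi_{Jk})_k$ to $\theta=(\xi_{j_0},\theta_{j_0},\dots,\theta_{J-1})$.

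### 2.2 The Estimator

For $K>1$, let $\mathcal G(K)$ be the set of $\mathbb Z^2$-periodic functions $g$ with
$$\int_{[0,1]^2}g=1,\qquad K^{-1}\le g\le K,\qquad |g(x)-g(x')|\le K|x-x'|.$$
Let $x_1,\dots,x_N$ be the points, labeled at random, of a Poisson process on $[0,1)^2$ with intensity $\mu g$. The responses are
$$y_i=f(x_i)+\sigma\varepsilon_i ,$$
where $\sigma>0$ is known and the $\varepsilon_i$ are independent standard normal variables, independent of the design.

Extend the design periodically to the plane. For $m\in\mathbb Z^2$, write $(j,m)\sim i$ if the Voronoi cells of $x_i$ and $x_j+m$ share a side. The list of these relations is the *periodic Delaunay graph*. The mark $m$ records only whether, and in which direction, an edge wraps around the square. We observe this graph and the $y_i$, but neither the $x_i$ nor $g$.

Define $z_1,\dots,z_N\in\mathbb R^2$ by the sparse linear system
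$$\sum_{(j,m)\sim i}(z_j+m-z_i)=0,\qquad i=1,\dots,N. \tag{1}$$
The graph is connected, so the solution exists and is unique up to translation. Choose the translation so that, in each coordinate, the smallest and largest values add up to one. On the line, the graph is the order of the points and this rule gives $z_{(i)}=(i-\frac12)/N$. It is therefore the same device as in Cai and Brown (1999) and Chicken (2001).

Let $J$ be the largest integer with $2^J\le\mu^{1/2}\exp(-\sqrt{\log\mu})$, and divide the unit square into $4^J$ equal pixels. Let $N_k$ be the number of $z_i$, reduced modulo one, in pixel $k$, and let $\bar y_k$ be the mean of their responses. If some $N_k$ is zero, set $\hat f=0$. Otherwise let $\tilde\theta$ be the discrete wavelet transform of the image $(2^{-J}\bar y_k)_k$.

At each level, group the detail coefficients into blocks $B$ of length $L=\lceil\log\mu\rceil$, the last block being shorter if necessary. Apply the James–Stein rule of Cai (1999),
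$$\hat\theta_B=\Big(1-\frac{\lambda L\tau^2}{\|\tilde\theta_B\|^2}\Big)_+\tilde\theta_B,\qquad \tau^2=\frac{\sigma^2}{4^J\min_kN_k},$$
where $\lambda\approx4.505$ solves $\lambda-\log\lambda=3$. The coarse coefficients are left unchanged. The inverse transform, multiplied by $2^J$, gives the pixel values of a periodic step function $\hat f$.

The first theorem is the main result.

**Theorem 1** *There are positive constants $c,C,\mu_0$, depending only on $K$, such that for all $g\in\mathcal G(K)$ and $\mu\ge\mu_0$,*
$$P\Big(\max_i|z_i-x_i|>\mu^{-1/2}(\log\mu)^C\Big)\le\exp(-c\log^2\mu).$$

The exponent $1/2$ cannot be improved by any method (Section 3). We have not tried to optimize $C$.

**Theorem 2** *Let $1\le p,q\le\infty$, $0<M<\infty$ and $0<\alpha<r_0$. If $p<2$, assume also that $\alpha^2/(\alpha+1)>2/p-1$. Then for large $\mu$, uniformly over $g\in\mathcal G(K)$ and $f\in B^\alpha_{p,q}(M)$,*
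$$E\|\hat f-f\|_2^2+E\,\frac1\mu\sum_{i=1}^N\big(\hat f(z_i)-f(x_i)\big)^2\le C\mu^{-\frac{2\alpha}{2\alpha+2}}(\log\mu)^{\frac{(2/p-1)_+}{\alpha+1}} .$$

For $p\ge2$, which includes the Hölder classes, this is the minimax rate for a design whose locations are known (Stone (1982)). For $p<2$ the logarithmic factor is the one that appears in the bound for the same rule on a grid. The estimator does not depend on $\alpha,p,q,M,K$ or $g$.

**Corollary 1** *Theorems 1 and 2 hold for $n$ independent points with density $g\in\mathcal G(K)$, with $\mu=n$.*

Periodicity of the graph is not needed in theorem 1 if the locations near the boundary are known.

**Corollary 2** *Let $\Omega\subset(0,1)^2$ be open and $g\in\mathcal G(K)$. Form the ordinary Delaunay graph of a Poisson process with intensity $\mu g$ on $\Omega$. Fix the points within distance $\mu^{-1/2}\log^3\mu$ of $\partial\Omega$ at their true locations, and place every other point at the average of its neighbors. Then the conclusion of theorem 1 holds.*

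### 2.3 Function Spaces

$B^\alpha_{p,q}(M)$ is the ball of radius $M$ in the periodic Besov space. Put $\alpha'=\alpha-(2/p-1)_+$, and suppose that $\alpha'>0$ and $\alpha<r_0$. We use the standard coefficient bounds and embeddings (see Meyer (1990)). For $f$ in the ball and $0<t<\min(\alpha',1)$,
$$\|\theta_j\|_{\ell^p}\le C2^{-j(\alpha+1-2/p)},\qquad \|f(\cdot+u)-f\|_2\le C|u|^t,\qquad \|f\|_{2+\epsilon}\le C \tag{2}$$
for some $\epsilon>0$. The assumptions of theorem 2 say that $\alpha'>\alpha/(\alpha+1)$.

## 3. Other Dimensions

The model and the graph can be defined in any dimension $d$. Heuristically, the Delaunay graph of a process with intensity $\kappa$ is an electrical network whose large-scale conductivity is proportional to $\kappa^{1-2/d}$. Only for $d=2$ is this free of $\kappa$. The next theorem shows that no other estimator can do in other dimensions what $\hat f$ does in the plane.

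**Theorem 3** *Let $f$ be a smooth periodic function on $\mathbb R^d$ that equals $c_0x^{(1)}$, with $c_0\ne0$, when the first coordinate $x^{(1)}$ lies in $[\frac14,\frac34]$. Let $\hat f_1,\dots,\hat f_N$ be any estimates based on the periodic Delaunay graph, the responses, and knowledge of $f$. Then for large $\mu$,*
$$\sup_{g\in\mathcal G(K)}E\,\frac1\mu\sum_{i=1}^N\big(\hat f_i-f(x_i)\big)^2\ge\begin{cases}c\mu^{-4/5},&d=1,\\ c\mu^{-2/d},&d\ge2.\end{cases}$$
*For $d\ge2$ the bound holds already for $g\equiv1$.*

Every Besov ball contains such an $f$. The rate $\mu^{-2\alpha/(2\alpha+d)}$ is thus out of reach when $d=1$ and $\alpha>2$, and when $d\ge3$ and $\alpha>d/(d-2)$. These statements concern the error at the sample points. For $d=2$, the proof also shows that no rule locates the points with mean squared error $o(1/\mu)$.

## 4. Proof

Some notation and eight lemmas precede the proof of theorem 1. Dilate by $T=\lceil\sqrt\mu\rceil$, so that the points lie on the torus $\mathbb T=\mathbb R^2/T\mathbb Z^2$. After increasing $K$, their intensity $\rho$ satisfies
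$$K^{-1}\le\rho\le K,\qquad|\rho(x)-\rho(x')|\le K|x-x'|/T. \tag{3}$$
The lemmas hold for every $\rho$ satisfying (3), including constants. Until theorem 1 is proved, $c$ and $C$ depend only on $K$, and $T$ is large.

Put $\ell=\lceil\log^2T\rceil$, and write $X\prec Y$ for $|X|\le\ell^CY$. An event is *likely* if it fails with probability at most $e^{-c\ell}$. An intersection of $T^C$ likely events is likely. Write $[F]_p=(E|F|^p)^{1/p}$. If $[F]_\ell\prec Y$ with $Y$ nonrandom, then $F\prec Y$ is likely, by Markov's inequality.

Orient each edge $e=(i,j)$ arbitrarily. Let $x_e$ be the vector from $x_i$ to $x_j$, $m_e$ the midpoint, and $e^*$ the common side of the two cells. For functions on the vertices, put
$$Dv=v_j-v_i,\quad \bar v=\tfrac12(v_i+v_j),\quad(\mathcal Lv)_i=\sum_{j\sim i}(v_i-v_j),\quad \mathcal E(v)=\sum_e(Dv)^2,\quad\langle u,v\rangle=\sum_iu_iv_i.$$
Sums of periodic quantities run over one period. Direct expansion gives
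$$D(uv)=\bar u\,Dv+\bar v\,Du,\qquad\mathcal E(\vartheta v)=\langle\mathcal Lv,\vartheta^2v\rangle+\sum_ev_iv_j(D\vartheta)^2. \tag{4}$$

A periodic configuration is *regular* if every open disc of radius $4K\ell$ contains between $1$ and $\ell^4$ points. It is *good* if every open disc of radius $\ell$ contains between $1$ and $\ell^3$ points, and
$$\sum_{m_e\in B(x,t)}\big(|x_e|^2+|e^*|^2\big)\le Ct^2\qquad\text{for all }x\text{ and all }t\ge\ell^{15}. \tag{5}$$

**Lemma 1** *For any intensity between $K^{-1}$ and $K$, the configuration is good with probability at least $1-e^{-c\ell^2}$.*

The proof is in the appendix. By lemma 1, a variable that is bounded by $T^C$ and vanishes on good configurations has $[\,\cdot\,]_{2\ell}$ norm smaller than any power of $1/T$.

In a regular configuration, cells and edges have diameter $O(\ell)$ and degrees are $\prec1$. The neighbors of a point are determined by the points within distance $O(\ell)$. Two vertices at distance $O(\ell)$ are joined by a nearby path of $\prec1$ edges, found by following the cells along a curve between them.

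For a function $h$ on $\mathbb T$, on the vertices or on the edges, let $h^*(x)$ be the supremum of $|h|$ over $B(x,C\ell)$, with $C$ sufficiently large. Let $|h|_q$ be the $L^q(\mathbb T)$ norm of $h^*$. Enlarging $C$ changes this norm by a bounded factor. The sum of $|h|$ over vertices or edges is $\prec|h|_1$, and $|Dv|_2^2\prec\mathcal E(v)$.

Fix a smooth radial probability density $\eta$ supported in the unit disc, and put $\eta_t=t^{-2}\eta(\cdot/t)$. Let $\tilde v$ be the function equal to $v_i$ on the cell of $x_i$, and put $v^\circ=\tilde v*\eta$. The short paths above give
$$\nabla v^\circ(x)\prec(Dv)^*(x),\qquad v_i-v^\circ(x)\prec(Dv)^*(x)\quad\text{if }|x-x_i|=O(\ell). \tag{6}$$

**Lemma 2** *(a) In a regular configuration, let $v$ be periodic or finitely supported. If $|x_i-x_j|\le2T$, then $v_i-v_j\prec\mathcal E(v)^{1/2}$.*

*(b) There is $\gamma>0$ such that, in a good configuration, for $\ell^{15}\le t\le R\le T$ and any function $u$ on the vertices in the plane,*
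$$\operatorname*{osc}_{B(x,t)}u\le C(t/R)^\gamma\operatorname*{osc}_{B(x,R)}u+\ell^CR^2\max|\mathcal Lu|.$$

*Proof:* (a) The usual potential estimate bounds $|v^\circ(x_i)-v^\circ(x_j)|$ by
$$C\int_{B(x_i,3T)}|\nabla v^\circ(x)|\big(|x-x_i|^{-1}+|x-x_j|^{-1}\big)\,dx .$$
Use (6) within unit distance of the two poles, and (6) with the Cauchy–Schwarz inequality elsewhere.

(b) Suppose first that $\mathcal Lu=0$ in $B(x,R)$ and $R\ge8t$. For almost every $t'\in[t,R/4]$, the circle of radius $t'$ about $x$ passes through a cycle of adjacent cells, which encloses the cells inside it. By the maximum principle, $\operatorname{osc}_{B(x,t)}u$ is at most the sum of $|Du|$ over the edges whose side $e^*$ meets this circle. Integrate against $dt'/t'$, and apply the Cauchy–Schwarz inequality and (5) on dyadic annuli:
$$\log\frac R{4t}\,\operatorname*{osc}_{B(x,t)}u\le C\sum_{t/2\le|m_e-x|\le R/3}\frac{|Du|\,|e^*|}{|m_e-x|}\le C\Big(\log\frac Rt\sum_{|m_e-x|\le R/3}(Du)^2\Big)^{1/2}.$$
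Apply (4) to $u$ minus one of its values in $B(x,R)$, with a cutoff $\vartheta$ equal to one on $B(x,R/2)$ and zero outside $B(x,3R/4)$. By (5), the last sum is at most $C(\operatorname{osc}_{B(x,R)}u)^2$. So the oscillation is halved when the radius is divided by a large enough constant. Iteration gives the first term of the bound.

In general, let $v$ vanish outside $B(x,R)$ and satisfy $\mathcal Lv=\mathcal Lu$ inside. By (a),
$$\max v^2\prec\mathcal E(v)=\langle\mathcal Lu,v\rangle\prec R^2\max|\mathcal Lu|\max|v|.$$
Now apply the first case to $u-v$. ∎

Below, $s$ is a power of two with $1\le s\le\sqrt T$. In a regular configuration, let the periodic $\mathbb R^2$-valued function $\chi^s$ solve
$$s^{-2}\chi^s_i+(\mathcal L\chi^s)_i=\sum_{j\sim i}(x_j-x_i).$$
With $z^s_e=x_e+D\chi^s$, this says that
$$\sum_ez_e^s\,Dv+s^{-2}\langle\chi^s,v\rangle=0\qquad\text{for every periodic }v. \tag{7}$$
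For a function $w$ on $\mathbb T$, define the matrix $\Phi^s(w)$, called the flux, and two sizes of $\chi^s$:
$$\Phi^s(w)=\sum_ew(m_e)\,z^s_ex_e^{\top},\qquad A_s=\max|\chi^s|,\qquad S_s=1+\max|D\chi^s|+A_s/s .$$
On irregular configurations set $\chi^s=0$ and $\Phi^s=0$. The maximum principle gives the crude bound $A_s\prec s^2$.

**Lemma 3** *Let $F=\tilde\chi^s(y)$ for a fixed $y$ and $b=1$, or let $F=\Phi^s(w)$ for a fixed $w$ and $b=|w|_2$. Then $[F-EF]_p\prec b\,[S_s]_p$ for $2\le p\le2\ell$.*

*Proof:* Treat one entry of $F$ at a time. Divide $\mathbb T$ into unit squares $Q_k$ with centers $q_k$, and let $\mathcal F_k$ be generated by the points in the first $k$ squares. Let $Y_k$ be $F$ minus its value after the points in $Q_k$ are deleted. The martingale differences of $F$ are $E(Y_k|\mathcal F_k)-E(Y_k|\mathcal F_{k-1})$.

The inequality of Burkholder (1973) bounds $[F-EF]_p$ by $Cp$ times the $p$-norm of the square function. The dual form of Doob's inequality states that $[\sum E(V_k|\mathcal F_k)]_{q}\le q[\sum V_k]_{q}$ for $V_k\ge0$ and $q\ge1$. Together they give
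$$[F-EF]_p\le Cp^{3/2}\Big[\Big(\sum_kY_k^2\Big)^{1/2}\Big]_p .$$
Since $|Y_k|\le T^Cb$ always, it suffices to prove $\sum Y_k^2\prec b^2S_s^2$ on good configurations.

Let $\mathcal E_s(v)=\mathcal E(v)+s^{-2}\langle v,v\rangle$, and use the same symbol for its bilinear form. Drop the index $s$ from $\chi$ and $S$, and use primes for the configuration with $Q_k$ emptied. That configuration is regular, and the two graphs differ only within distance $O(\ell)$ of $q_k$. Extend $\chi'$ to each deleted point by its value at the nearest remaining point.

Subtract the equations (7) for the two configurations. Only terms near $q_k$ remain, and short paths in the two graphs give
$$\mathcal E_s(\chi'-\chi,v)\prec S'\big((Dv)^*(q_k)+s^{-1}v^*(q_k)\big). \tag{8}$$
The same computation in the reduced graph, with test functions extended in the same way, gives $\mathcal E_s'(\chi-\chi',v)\prec S\,\mathcal E_s'(v)^{1/2}$. Taking $v=\chi-\chi'$ shows that $S'\prec S$.

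For the given configuration, $F$ is a constant plus $\Lambda(\chi)$, where $\Lambda$ is linear and $\Lambda(v)\prec b\,\mathcal E_s(v)^{1/2}$. For the flux, this is the Cauchy–Schwarz inequality. For $\tilde\chi(y)$, average lemma 2(a) over the vertices within distance $Cs\ell$ of $y$, of which there are at least $s^2$. Hence $\Lambda=\mathcal E_s(\cdot,v_0)$ for some $v_0$, not depending on $k$, with $\mathcal E_s(v_0)\prec b^2$. By (8), the sum over $k$ of $\Lambda(\chi'-\chi)^2$ is $\prec S^2b^2$.

It remains to compare $Y_k$ with $\Lambda(\chi-\chi')$. For the flux they differ by $\prec Sw^*(q_k)$. For $\tilde\chi(y)$ they differ by $\prec S$, and only when $|q_k-y|=O(\ell)$. In both cases the squares of the differences sum to $\prec S^2b^2$. ∎

**Lemma 4** *Let $\rho$ be a constant $\kappa$. Then $E\tilde\chi^s(y)=0$ and $[A_s]_{2\ell}\prec1$. Also $E\Phi^s(w)=a_{s,\kappa}I\int w$, where $I$ is the identity matrix and $\ell^{-C}\le a_{s,\kappa}\le\ell^C$.*

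*Proof:* The formulas for the means follow from invariance under translations and the symmetries of the square. We have $A_s\prec S_s+\max_{y\in\mathbb Z^2}|\tilde\chi^s(y)|$, and $T^{2/\ell}\le2$. So lemma 3 gives $[A_s]_{2\ell}\prec[S_s]_{2\ell}$.

In the plane, $u_i=x_i+\chi_i^s$ satisfies $\mathcal Lu=-s^{-2}\chi^s$. On good configurations, lemma 2(b) with $t=\ell^{15}$ bounds $Du$. Therefore, for $\ell^{15}\le R\le T$,
$$[A_s]_{2\ell}\le\ell^C\Big(R+\big(R^{-\gamma}+R^2s^{-2}+s^{-1}\big)[A_s]_{2\ell}\Big),$$
where $C$ does not depend on $R$. Let $R$ be a large power of $\ell$. If $s$ exceeds a still larger power of $\ell$, the last term is absorbed on the left. Otherwise $A_s\prec s^2\prec1$. This proves the bound on $A_s$, and with it $a_{s,\kappa}\prec1$.

Testing (7) with $\chi^s$ gives $\operatorname{tr}\Phi^s(1)\ge\sum|z_e^s|^2$. The cells along a horizontal line form a closed walk on the torus, along which the first coordinates of $z^s_e$ add up to $T$. Integrating over these lines gives
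$$T^2\le\sum_e|e^*||z_e^s|\prec T\Big(\sum_e|z^s_e|^2\Big)^{1/2}$$
on regular configurations. The lower bound on $a_{s,\kappa}$ follows. ∎

We now turn to nonconstant intensities. Part (c) of the next lemma expresses the scale invariance that is special to the plane.

**Lemma 5** *There is a constant $C_1$ with the following properties. Let $r$ be the largest power of two with $r\ell^{C_1}\le\sqrt T$, let $s\le r$, and put $B=B(x,s\ell^{C_1})$.*

*(a) If two regular configurations, possibly of different periods, agree on $B$, then their functions $\chi^s$ differ by at most $T^{-40}$ on $B(x,s\ell^2)$.*

*(b) Suppose $|F|\le T^C$, and $F$ differs by at most $T^{-20}$ between any two regular configurations that agree on $B$. Let the subscript $\kappa$ refer to the constant intensity $\kappa=\rho(x)$. Then*
$$[F]_\ell\le C[F]_{2\ell,\kappa}+T^{-10},\qquad EF-E_\kappa F\prec s^2T^{-1}[F]_{2,\kappa}+T^{-10}.$$

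*(c) With $a_s=a_{s,1}$, we have $|a_{s,\kappa}-a_s|\le T^{-10}$ for $K^{-1}\le\kappa\le K$.*

*Proof:* (a) The difference $v$ satisfies $s^{-2}v+\mathcal Lv=0$ in $B$, except within $O(\ell)$ of the boundary. By (4), for a cutoff $\vartheta$ supported in that region,
$$s^{-2}\sum_i\vartheta_i^2v_i^2\le\sum_ev_iv_j(D\vartheta)^2.$$
Let $\vartheta$ fall from one to zero over a distance $s\ell^{C'}$, with $C'$ large. Then the sum of $v^2$ over a disc is at least halved when the radius is reduced by $2s\ell^{C'}$. Repeat this $\ell$ times, starting from the crude bound $v\prec s^2$. Any $C_1\ge C'+3$ will do.

(b) Let $P'$ be the law of the process with intensity $\rho$ on $B$ and $\kappa$ elsewhere. It can be coupled with the original process so that they agree on $B$. By lemma 1, the two values of $F$ then differ by at most $T^{-10}$ in the norm $[\,\cdot\,]_\ell$. The likelihood ratio $Z=dP'/dP_\kappa$ satisfies
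$$E_\kappa(Z-1)^2=\exp\Big(\int_B\frac{(\rho-\kappa)^2}\kappa\Big)-1\le C\,\frac{(s\ell^{C_1})^4}{T^2}\le C,$$
by (3) and the choice of $r$. Apply the Cauchy–Schwarz inequality to $E_\kappa Z|F|^\ell$ and to $E_\kappa(Z-1)F$.

(c) Dilate the process of intensity $\kappa$ by $\sqrt\kappa$, and dilate the test function $w=\eta_s$ with it. The result has intensity one and the same graph. The vectors $x_e$ and $z^s_e$ are multiplied by $\sqrt\kappa$, so $\Phi^s(w)$ and $\int w$ are both multiplied by $\kappa$. Only the period has changed. Couple the dilated process with a process of intensity one on $\mathbb T$ so that they agree on $B$, and apply (a) and lemma 1. ∎

**Lemma 6** *For $s\le r$ we have $[A_s]_\ell\prec1$. It is likely that, simultaneously for all smooth $w$,*
$$\Phi^s(w)-a_sI\int w\prec|\nabla w|_1+s^{-1}|w|_1. \tag{9}$$

*Proof:* Apply lemmas 4 and 5 to the maximum of $|\chi^s_i|$ over $B(x,1)$, for each $x\in\mathbb Z^2$. This gives $[A_s]_\ell\prec1$.

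Write $\nu(w)$ for the left side of (9). If $w$ is supported in a disc of radius $Cs$, normalize it to have supremum one. Lemmas 3 and 4 bound $\nu(w)$ at constant intensity, and lemma 5 then gives
$$[\nu(w)]_\ell\prec|w|_2 . \tag{10}$$
Write $\eta-\eta_2=\operatorname{div}\beta$ with $\beta$ smooth and compactly supported, and put $\beta_t=t^{-1}\beta(\cdot/t)$. Then $\eta_t-\eta_{2t}=\operatorname{div}\beta_t$, $|\beta_t|_2\prec1$ and $|\eta_s|_2\prec s^{-1}$. By (10) and a union bound over a $T^{-10}$-net, it is likely that
$$\nu(\beta_t(\cdot-y))\prec1,\qquad\nu(\eta_s(\cdot-y))\prec s^{-1}$$
for all $y$ and all dyadic $t<s$. Now decompose
$$w=(w-w*\eta)+\sum_{t=1,2,\dots,s/2}\ \sum_{l=1}^2\partial_lw*\beta^{(l)}_t+w*\eta_s .$$
The first term contributes $\prec|\nabla w|_1$ to $\nu(w)$, because $z_e^s\prec1$ and $a_s\prec1$. Each middle term contributes $\prec|\nabla w|_1$, and the last contributes $\prec s^{-1}|w|_1$. ∎

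Let $\mathcal A$ be the likely event that the configuration is good and that $A_s\prec1$ and (9) hold for all $s\le r$. The next lemma is the commutator estimate. It says that the flux of a nearly harmonic function is close, on average, to $a_s$ times its gradient.

**Lemma 7** *On $\mathcal A$, for $s\le r$, every periodic scalar function $\delta$ on the vertices and every smooth $w$,*
$$\begin{aligned}\sum_ew(m_e)\,D\delta\,x_e+a_s\int\delta^\circ\nabla w\ \prec\ &s^{-2}|\langle\chi^s,w\delta\rangle|+|\langle\mathcal L\delta,w\chi^s\rangle|\\&+\int\Big((D\delta)^*(\nabla w)^*+\delta^*(\nabla^2w)^*+s^{-1}\delta^*(\nabla w)^*\Big).\end{aligned}$$

*Proof:* Replacing $w(m_e)$ by $\bar w$ costs no more than the integral on the right. Substitute $x_e=z^s_e-D\chi^s$, and use (4) and (7):
$$\sum_e\bar w\,D\delta\,z_e^s=-s^{-2}\langle\chi^s,w\delta\rangle-\sum_ez^s_e\,\bar\delta\,Dw,$$
$$\sum_e\bar w\,D\delta\,D\chi^s=\langle\mathcal L\delta,w\chi^s\rangle-\sum_e\overline{\chi^s}\,D\delta\,Dw .$$
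The last sum is $\prec\int(D\delta)^*(\nabla w)^*$. In $\sum z^s_e\bar\delta Dw$, replace $\bar\delta$ by $\delta^\circ(m_e)$ using (6), and replace $Dw$ by $x_e\cdot\nabla w(m_e)$. The result is $\sum_l\Phi^s(\delta^\circ\partial_lw)\mathbf e_l$, where $\mathbf e_1,\mathbf e_2$ are the coordinate vectors. By (9), this is $a_s\int\delta^\circ\nabla w$ up to an error of the stated size. ∎

The following lemma controls the bias due to the intensity. Applying lemma 5(b) directly to $\Phi^r$ would bound the bias per unit area only by about $1/r$. Applying it to the increments between scales gives $1/T$.

**Lemma 8** *Fix $y\in\mathbb T$ and put $W(x)=1/(r+|x-y|)$, with distance taken on the torus. If $|\nabla^kw|\le CW^{k+1}$ for $k=0,1,2$, then*
$$\Big[\Phi^r(w)-a_rI\int w\Big]_\ell\prec1 .$$

*Proof:* Since $|w|_2\prec1$, lemmas 3 and 6 reduce the claim to a bound on the mean. For $s\le r/2$ put $\delta^s=\chi^{2s}-\chi^s$ and
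$$\Gamma^s(h)=\Phi^{2s}(h)-\Phi^s(h)+a_s\int(\delta^s)^\circ\,(\nabla h)^\top .$$
Call $h$ a bump of scale $s$ if it is supported in a disc of radius $Cs$ and $|\nabla^kh|\le Cs^{-k}$ for $k\le2$.

On $\mathcal A$ we have $\delta^s\prec1$ and
$$\mathcal L\delta^s=s^{-2}\chi^s-(2s)^{-2}\chi^{2s}\prec s^{-2}.$$
By (4), the sum of $|D\delta^s|^2$ over any disc of radius $Cs\ell$ is therefore $\prec1$. Apply lemma 7 to each coordinate of $\delta^s$, with a bump $h$ of scale $s$. Every term on the right is $\prec1$, so $\Gamma^s(h)\prec1$ on $\mathcal A$. Since $|\Gamma^s(h)|\le T^C$ always, $[\Gamma^s(h)]_2\prec1$. This holds in particular at constant intensity.

At constant intensity $\kappa$, the mean of $\Gamma^s(h)$ is $(a_{2s,\kappa}-a_{s,\kappa})I\int h$. Lemma 5, applied at scale $2s$, now gives for the intensity $\rho$
$$E\Gamma^s(h)-(a_{2s}-a_s)I\int h\prec s^2/T .$$
In the same way, $E\Phi^1(h)-a_1I\int h\prec1/T$ for a bump of scale one.

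A smooth partition of unity writes $w=\sum_mW(q_m)h_m$, where the $h_m$ are bumps of scale $s$ centered at the points $q_m$ of a grid with spacing comparable to $s$. Since $s^2\sum_mW(q_m)\le C\int W\le CT$, summing gives
$$E\Gamma^s(w)-(a_{2s}-a_s)I\int w\prec1,\qquad E\Phi^1(w)-a_1I\int w\prec1.$$
Finally,
$$\Phi^r(w)=\Phi^1(w)+\sum_{s=1,2,\dots,r/2}\Big(\Gamma^s(w)-a_s\int(\delta^s)^\circ(\nabla w)^\top\Big).$$
There are $O(\log T)$ terms, and each of the last integrals has mean $\prec\int W^2\prec1$. ∎

**Proof of theorem 1.** For $y\in\mathbb Z^2$, let $G=G_y$ be a periodic solution of
$$-\Delta G=\eta_r(\cdot-y)-T^{-2}.$$
The standard bounds for the Green function of the torus give $|\nabla^kG|\le CW^k$ for $k=1,2,3$. Also $\int\partial_lG=0$. By lemma 8, it is likely that
$$\Phi^r(\partial_lG_y)\prec1\qquad\text{for all }y\in\mathbb Z^2,\ l=1,2. \tag{11}$$
We work on the intersection of this event with $\mathcal A$. The rest of the argument is deterministic. Note that $T\prec r^2$.

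Put $\varphi=r^{-2}\chi^r$. For smooth $h$, (7) and Taylor's formula give
$$\langle\varphi,h\rangle+\sum_l\Phi^r(\partial_lh)\mathbf e_l\prec|\nabla^2h|_1 . \tag{12}$$
We claim that for every periodic $v$ on the vertices,
$$\langle\varphi,v\rangle\prec r^{-1}|Dv|_1. \tag{13}$$
Take $h=v^\circ*\eta_r$. By (6), $\sum|v_i-h(x_i)|\prec r|Dv|_1$, and $\varphi\prec r^{-2}$. So $\langle\varphi,v-h\rangle$ obeys the bound. By (12), (9) and $\int\partial_lh=0$,
$$\langle\varphi,h\rangle\prec|\nabla^2h|_1+r^{-1}|\nabla h|_1\prec r^{-1}|Dv|_1 ,$$
which proves (13).

In the dilated picture, the solutions of (1) are $x_i+\chi_i$, where $\chi$ is periodic and $(\mathcal L\chi)_i=\sum_{j\sim i}(x_j-x_i)$. Let $\delta$ be one coordinate of $\chi-\chi^r$, with the additive constant chosen so that $\int\delta^\circ=0$. Then $\mathcal L\delta$ is the same coordinate of $\varphi$. By (13),
$$\mathcal E(\delta)=\langle\mathcal L\delta,\delta\rangle\prec r^{-1}T\,\mathcal E(\delta)^{1/2}.$$
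Together with lemma 2(a), this gives the preliminary bounds
$$\mathcal E(\delta)^{1/2}\prec r,\qquad\max|\delta|\prec r. \tag{14}$$

To improve the second bound, apply lemma 7 with $s=r$ and $w=\partial_lG$. We have
$$|w|_1\prec T,\qquad |w|_2+|\nabla w|_1\prec1,\qquad|\nabla w|_2+|\nabla^2w|_1\prec r^{-1}.$$
By (14), the integral in lemma 7 is $\prec1$. The second term there is $\prec r^{-2}|w|_1\prec1$. By (13) and (14), the first term is
$$|\langle\varphi,w\delta\rangle|\prec r^{-1}\big(|w|_2|D\delta|_2+|\nabla w|_1\max|\delta|\big)\prec1 .$$
Take the $l$th coordinate in lemma 7 and sum over $l$. Since $\int\delta^\circ\Delta G=-(\delta^\circ*\eta_r)(y)$, we obtain
$$\sum_eD\delta\;x_e\cdot\nabla G(m_e)-a_r(\delta^\circ*\eta_r)(y)\prec1 .$$
The sum differs from $\sum D\delta\,DG=\langle\mathcal L\delta,G\rangle$ by $\prec|D\delta|_2|\nabla^2G|_2\prec1$. By (11) and (12), $\langle\mathcal L\delta,G\rangle\prec1$. As $a_r\ge\ell^{-C}$, it follows that
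$$(\delta^\circ*\eta_r)(y)\prec1\qquad\text{for all }y\in\mathbb Z^2.$$

This quantity is an average of values of $\delta$ in $B(y,2r)$. Lemma 2(b), with $t=2r$ and $\mathcal L\delta\prec r^{-2}$, therefore gives
$$\max|\delta|\le\ell^C+C(r/R)^\gamma\max|\delta|+\ell^CR^2r^{-2}.$$
Taking $R$ to be a large constant times $r$ yields $\max|\delta|\prec1$.

So some solution of (1) is within $\ell^C$ of the true configuration at every vertex. In each coordinate, the smallest and largest $x_i$ are within $2\ell$ of $0$ and $T$. The translation prescribed in Section 2.2 thus moves this solution by $\prec1$. Dividing by $T$ finishes the proof. ∎

We return to the unit square. The proof of theorem 2 needs one more lemma.

**Lemma 9** *Let $0<b<1$, $u>0$ and $H(v)=(1-u^2/\|v\|^2)_+v$. For all vectors $\theta,\zeta,\varepsilon$,*
$$\|H(\theta+\zeta+\varepsilon)-\theta\|^2\le C_b\Big(\min(\|\theta\|^2,u^2)+\|\zeta\|^2+\|\varepsilon\|^2\,1\{\|\varepsilon\|>bu\}\Big).$$

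*Proof:* Since $\|H(v)-v\|\le u$, the error is at most $u+\|\zeta\|+\|\varepsilon\|$. This gives the claim if $\|\varepsilon\|>bu$ or if $\|\theta\|+\|\zeta\|>(1-b)u$. Otherwise $H(\theta+\zeta+\varepsilon)=0$, and the error is $\|\theta\|\le u$. ∎

**Proof of theorem 2.** Fix $t$ with $\alpha/(\alpha+1)<t<\min(\alpha',1)$. Let $\mathcal B$ be the event that $\max|z_i-x_i|\le2^{-J-2}$, and that the number of $x_i$ in each dyadic square of side $2^{-J-2}$ is between half and twice its mean. By theorem 1 and Chernoff's bound, $P(\mathcal B^c)\le\exp(-c\log^2\mu)$.

Both losses are always at most $C(1+N)\big(1+\sum y_i^2+\sum f(x_i)^2\big)$. By (2), this has a moment of some order above one that is bounded by $\mu^C$. So $\mathcal B^c$ is negligible, by Hölder's inequality. On $\mathcal B$, every $N_k$ is comparable to $\mu4^{-J}$, and $\tau^2\le C/\mu$.

Let $\bar f$ be the step function whose values $\bar f_k$ are the pixel averages of $f$, and put $U=\mu^{-1}\sum(f(x_i)-\bar f(z_i))^2$. On $\mathcal B$, the point $x_i$ lies in the pixel of $z_i$ or in one that touches it. By Jensen's inequality and (2), each of
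$$\|f-\bar f\|_2^2,\qquad E\,U1_{\mathcal B},\qquad\sum_k(\xi_{Jk}-2^{-J}\bar f_k)^2$$
is at most
$$C4^J\iint_{|x-x'|\le C2^{-J}}(f(x)-f(x'))^2\,dx\,dx'\le C4^{-Jt}=o\big(\mu^{-\alpha/(\alpha+1)}\big). \tag{15}$$
On $\mathcal B$, both losses are at most a constant times
$$\|\hat\theta-\theta\|^2+U+\|f-\bar f\|_2^2+\sum_k(\xi_{Jk}-2^{-J}\bar f_k)^2.$$
It remains to bound the first term.

Given a design in $\mathcal B$, we have $\tilde\theta=\theta+\zeta+\varepsilon$. Here $\varepsilon$ is centered Gaussian with covariance at most $\tau^2$ times the identity, and $\zeta$ is fixed with
$$\|\zeta\|^2\le CU+2\sum_k(\xi_{Jk}-2^{-J}\bar f_k)^2.$$
Apply lemma 9 to each block with $u^2=\lambda L\tau^2$. Since $\lambda-1-\log\lambda=2$, we can choose $b<1$ so that $\lambda'=b^2\lambda>1$ satisfies $\lambda'-1-\log\lambda'\ge2t$. The variable $\|\varepsilon_B\|^2/\tau^2$ is stochastically smaller than a chi-square variable with $L$ degrees of freedom. Chernoff's bound therefore gives
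$$E\|\varepsilon_B\|^21\{\|\varepsilon_B\|>bu\}\le CL\tau^2\mu^{-t}.$$
There are at most $C\mu/L$ blocks, and the coarse coefficients contribute noise of order $1/\mu$. With (15),
$$E\|\hat\theta-\theta\|^21_{\mathcal B}\le C\sum_B\min\big(\|\theta_B\|^2,L/\mu\big)+o\big(\mu^{-\alpha/(\alpha+1)}\big).$$

Level $j$ contributes at most $C(4^j+L)/\mu$ to the sum. By (2), it also contributes at most $C4^{-j\alpha}$ if $p\ge2$, and at most
$$(L/\mu)^{1-p/2}\|\theta_j\|_{\ell^p}^p\le C(L/\mu)^{1-p/2}2^{-jp\alpha'}$$
if $p<2$. Use the first bound when $4^j\le(\mu L^{(2/p-1)_+})^{1/(\alpha+1)}$ and the second otherwise. Summing the geometric series gives the stated rate. ∎

**Proof of the corollaries.** For corollary 1, condition on $N=n$ in theorem 1. This event has probability at least $cn^{-1/2}$ when $\mu=n$. The proof of theorem 2 then applies unchanged.

For corollary 2, complete the sample to a Poisson process on the torus. In a good configuration, each point that is not fixed has the same cell and the same neighbors in the two graphs. The difference between the constrained embedding and $z$ is harmonic at these points. At the fixed points it equals $x_i-z_i$. The maximum principle and theorem 1 complete the proof. ∎

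**Proof of theorem 3.** Let $d\ge2$ and $g\equiv1$. Condition on $N=n\in[\mu/2,2\mu]$, and put $h=n^{-1/d}$. It suffices to show that each $f(x_i)$, say $f(x_1)$, is estimated with mean squared error at least $ch^2$.

Take $cn$ disjoint balls $B(o,4dh)$ with centers in $[\frac13,\frac23]^d$. In each, fix a regular simplex with center $o$ and circumradius $h$. Call $o$ special if its ball contains exactly $d+1$ of the points $x_2,\dots,x_n$, one within $\epsilon h$ of each vertex. Here $\epsilon>0$ is small and depends only on $d$. Each $o$ is special with probability at least $c$. So, with probability at least $c$, the point $x_1$ lies in $B(o,\epsilon h)$ for a special $o$.

In that case the cell of $x_1$ is a simplex inside $B(o,dh)$, and its neighbors are the $d+1$ nearby points. Any two of these points are neighbors, because their facets of this simplex meet. No other adjacency is affected by the presence of $x_1$. The graph therefore does not depend on the position of $x_1$ within $B(o,\epsilon h)$.

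Reveal $o$ and $x_2,\dots,x_n$. Then $x_1$ is uniform on $B(o,\epsilon h)$, and only $y_1$ carries further information about it. When $|y_1-f(o)|\le\sigma$, which has probability at least $c$, the posterior density is within a constant factor of uniform. The posterior variances of $x_1^{(1)}$ and of $f(x_1)$ are then at least $ch^2$.

Now let $d=1$ and $b=\mu^{-1/5}$. Fix a smooth nonzero function $w$ supported in $(0,1)$, and $m\ge c/b$ disjoint intervals $[t_k,t_k+b]\subset[\frac14,\frac34]$. For $\omega\in\{0,1\}^m$ put
$$H_\omega(u)=u+\epsilon b^2\sum_k\omega_k\,w\big((u-t_k)/b\big).$$
For small $\epsilon$ this is an increasing bijection of $[0,1]$, and $(H_\omega^{-1})'\in\mathcal G(K)$. With this density, $x_i=H_\omega(u_i)$, where the $u_i$ form a Poisson process of constant intensity $\mu$. The graph is determined by the $u_i$, which we reveal. Then
$$f(x_i)=f(u_i)+c_0\epsilon b^2\sum_k\omega_k\,w\big((u_i-t_k)/b\big).$$
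For each $k$, with probability at least $1/2$, changing $\omega_k$ moves the mean vector of the responses by a squared distance comparable to $\mu b^5=1$. Different $k$ affect disjoint sets of responses. Under the uniform prior on $\omega$, each $k$ therefore contributes at least $c$ to the expected sum of squared errors. The risk is at least $cm/\mu\ge c\mu^{-4/5}$. ∎

## Appendix

**Proof of lemma 1.** The bounds on the number of points in discs follow from Poisson tail bounds and a union bound over a grid of centers. They fail with probability at most $e^{-c\ell^2}$.

Both $|x_e|$ and $|e^*|$ are at most twice the larger circumradius of the two Delaunay triangles that contain $e$. For a unit square $Q$, let $V_Q$ be the sum of the squared radii of the empty circles that pass through three sample points, have center in $Q$, and have radius at most $\ell$. The Mecke formula, in center and radius coordinates, gives
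$$EV_Q\le C\int_0^\infty t^5e^{-\pi t^2/K}\,dt\le C.$$
When the bounds on the counts hold, every Delaunay circumradius is at most $\ell$ and $V_Q\le\ell^{12}$.

The variable $\min(V_Q,\ell^{12})$ depends only on the points within distance $\ell$ of $Q$. Inside a lattice square of side $\ell^{15}$, these variables split into $O(\ell^2)$ families, each consisting of at least $c\ell^{28}$ independent terms. By Hoeffding's inequality, their total is at most $C\ell^{30}$, except with probability $e^{-c\ell^2}$. Take a union bound over the $T^2$ such squares. A disc of radius $t+O(\ell)$ with $t\ge\ell^{15}$ is covered by $Ct^2/\ell^{30}$ of them, and (5) follows. ∎

## References

ARMSTRONG, S. and VENKATRAMAN, R. (2023). Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv:2312.08149.

BENJAMINI, I. and SCHRAMM, O. (1998). Conformal invariance of Voronoi percolation. *Comm. Math. Phys.* **197** 75–107.

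BURKHOLDER, D. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

CAI, T. (1999). Adaptive wavelet estimation: A block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

CAI, T. and BROWN, L. (1998). Wavelet shrinkage for nonequispaced samples. *Ann. Statist.* **26** 1783–1799.

CAI, T. and BROWN, L. (1999). Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.* **42** 313–321.

CHICKEN, E. (2001). Block thresholding and wavelet estimation for nonequispaced samples. Technical Report 01-05, Department of Statistics, Purdue University.

DUERINCKX, M., GLORIA, A. and OTTO, F. (2020). The structure of fluctuations in stochastic homogenization. *Comm. Math. Phys.* **377** 259–306.

FERRARI, P., GRISI, R. and GROISMAN, P. (2012). Harmonic deformation of Delaunay triangulations. *Stochastic Process. Appl.* **122** 2185–2210.

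GLORIA, A. and OTTO, F. (2011). An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Ann. Probab.* **39** 779–856.

GREEN, A., BALAKRISHNAN, S. and TIBSHIRANI, R. J. (2021). Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.

GWYNNE, E., MILLER, J. and SHEFFIELD, S. (2020). The Tutte embedding of the Poisson–Voronoi tessellation of the Brownian disk converges to $\sqrt{8/3}$-Liouville quantum gravity. *Comm. Math. Phys.* **374** 735–784.

HALL, P., KERKYACHARIAN, G. and PICARD, D. (1999). On the minimax optimality of block thresholded wavelet estimators. *Statist. Sinica* **9** 33–50.

HOFFECKER, I., YANG, Y., BERNARDINELLI, G., ORPONEN, P. and HÖGBERG, B. (2019). A computational framework for DNA sequencing microscopy. *Proc. Natl. Acad. Sci. USA* **116** 19282–19287.

IVRII, O. and MARKOVIĆ, V. (2019). Homogenization of random quasiconformal mappings and random Delauney triangulations. arXiv:1905.07932.

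KERKYACHARIAN, G. and PICARD, D. (2004). Regression in random design and warped wavelets. *Bernoulli* **10** 1053–1105.

KOVAC, A. and SILVERMAN, B. (2000). Extending the scope of wavelet regression methods by coefficient-dependent thresholding. *J. Amer. Statist. Assoc.* **95** 172–183.

MEYER, Y. (1990). *Ondelettes et Opérateurs: I. Ondelettes.* Hermann, Paris.

SHI, Z., BALASUBRAMANIAN, K. and POLONIK, W. (2023). Adaptive and non-adaptive minimax rates for weighted Laplacian-eigenmap based nonparametric regression. arXiv:2311.00140.

STONE, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

TUTTE, W. (1963). How to draw a graph. *Proc. London Math. Soc.* **13** 743–767.
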